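# Geodesics and Geodesic Convexity in Interaction-Force Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interaction-force transport (IFT) geometry is the infimal convolution of the Wasserstein and maximum mean discrepancy (MMD) metric tensors. We ask what its shortest paths are, and whether the usual energies are convex along them. On the $d$-dimensional torus, any two probability measures are joined by exactly one geodesic. For the Gaussian kernel, every nonconstant geodesic *condenses*: each time interval contains a positive-measure set of times at which the support has dimension at most $d-1$, and is finite if $d=1$. This happens however smooth and close the endpoints are. We then identify the exact convexity modulus of the MMD energy. For twice differentiable Matérn kernels it is positive for all targets once reaction dominates transport, and the gradient flow is then a contraction. For every infinitely differentiable kernel it is $-\infty$.

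## 1 Introduction

Gradient flows of probability measures underlie many sampling algorithms, and their strongest guarantees come from convexity of the energy along geodesics. For example, the Kullback–Leibler (KL) divergence to a strongly log-concave target is strongly convex along Wasserstein geodesics, so any two solutions of its flow approach each other exponentially fast (McCann, 1997; Ambrosio et al., 2008). For the MMD energy
$$F_\pi(\mu)=\tfrac12\mathrm{MMD}^2(\mu,\pi),$$
the Wasserstein geometry offers only a Hessian bound that is negative in general (Arbel et al., 2019).

Gladin, Dvurechensky, Mielke and Zhu (2024) responded by changing the geometry. Their IFT Onsager operator is
$$\mathbb K(\mu)\xi=-\alpha\operatorname{div}(\mu\nabla\xi)+\beta\,\mathcal K^{-1}\xi,\qquad \alpha,\beta>0,\tag{1}$$
where $\mathcal K$ is the kernel integral operator. They show that $F_\pi$ decays like $e^{-2\beta t}$ along its gradient flow, whatever the kernel. Their proof uses a Łojasiewicz inequality and bypasses the geodesics of (1), which to our knowledge have not been studied. *What do these geodesics look like, and do they supply the missing convexity?*

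The two ingredients suggest an easy answer. Wasserstein and MMD geodesics both preserve absolute continuity, and $F_\pi$ is semiconvex along both. For the Gaussian kernel, the infimal convolution loses both properties. Our contributions are:

1. We prove that IFT geodesics are unique and satisfy a Hamilton–Jacobi equation with a pressure term (Theorem 3.1).
2. We show that every nonconstant geodesic condenses when the kernel's spectrum decays faster than exponentially, and that this threshold is sharp (Theorem 3.2). For such kernels the KL energy has no geodesic convexity.
3. We determine the optimal convexity modulus of $F_\pi$ (Theorem 3.4) and characterize the kernels for which it is finite for all targets (Theorem 3.5). Matérn kernels of order $\nu>1$ qualify (Theorem 4.1). No $C^\infty$ kernel does.

**Notation.** $\mathbb T^d$ is the flat torus with characters $e^{in\cdot x}$, $n\in\mathbb Z^d$, and uniform probability measure $dx$. The set $\mathcal P$ of probability measures carries the weak topology. $T_y$ is translation by $y$, and $\mathcal T$ is the space of real trigonometric polynomials. Time indices are often omitted.

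## 2 Background

### 2.1 Geodesics and convexity in spaces of measures

An energy $F$ is *geodesically $\lambda$-convex* for a distance $\mathsf d$ if every constant-speed geodesic satisfies
$$F(\mu_t)\le(1-t)F(\mu_0)+tF(\mu_1)-\tfrac\lambda2t(1-t)\,\mathsf d^2(\mu_0,\mu_1).$$
It is *semiconvex* if this holds for some $\lambda\in\mathbb R$. Hessian criteria in terms of Onsager operators go back to Otto and Westdickenberg (2005), Daneri and Savaré (2008), and Liero and Mielke (2013).

The closest earlier results concern other geometries. Liero et al. (2023) describe Hellinger–Kantorovich geodesics and characterize convexity along them. Maas et al. (2015) construct geodesics for transport with an $L^2$ source, and Zhu and Mielke (2024) treat the flat MMD geometry.

The Sinkhorn geometry of Lavenant et al. (2026a) is also comparable to a kernel norm, and Lemma 2.1 parallels its basic theory. Lavenant et al. (2026b) numerically observe concentrated spikes along Sinkhorn geodesics. Saidi et al. (2026) derive its geodesic equations for Sobolev-type kernels.

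### 2.2 Reproducing kernels and the IFT distance

Throughout, the kernel is translation invariant, characteristic and $C^2$:
$$k(x)=\sum_{n\ne0}\kappa_ne^{in\cdot x},\qquad \kappa_n=\kappa_{-n}>0,\qquad\sum_{n\neq0}|n|^2\kappa_n<\infty .$$
The constant mode plays no role on $\mathcal P$. Put $\mathcal K\mu=k*\mu$, and let $\mathcal K^{-1}$ annihilate constants. Then (1) is the mass-preserving, or *spherical*, operator of Gladin et al.

Let $\mathcal H$ and $\mathcal V$ be the Hilbert spaces of real functions modulo constants with
$$\|\xi\|^2=\sum_{n\ne0}|\hat\xi_n|^2/\kappa_n,\qquad \|\xi\|_{\mathcal V}^2=\sum_{n\ne0}|n|^2|\hat\xi_n|^2/\kappa_n .$$
Then $\langle\xi,\mathcal K(\mu-\rho)\rangle=\int\xi\,d(\mu-\rho)$ and $\mathrm{MMD}(\mu,\rho)=\|\mathcal K(\mu-\rho)\|$. With $L=\|\nabla^2k(0)\|_{\rm op}$,
$$|\nabla\xi(x)|^2\le L\|\xi\|^2,\qquad\|\nabla^2k(x)\|_{\rm op}\le L.$$
The map $x\mapsto T_xk$ is continuous into $\mathcal V$. Hence $\mathcal H\hookrightarrow C^1$, $\mathcal V\hookrightarrow C^2$, and bounded subsets of $\mathcal H$ have equicontinuous gradients.

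The operator $A_\mu=\mathcal K\,\mathbb K(\mu)$ on $\mathcal H$ is defined by
$$\langle A_\mu\xi,\phi\rangle=\alpha\int\nabla\xi\cdot\nabla\phi\,d\mu+\beta\langle\xi,\phi\rangle .$$
It equals $\beta I+\alpha\sum_j\int T_x\partial_jk\otimes T_x\partial_jk\,d\mu(x)$. It is therefore affine and norm-continuous in $\mu$, with $\beta\le A_\mu\le\beta+\alpha L$. Write $\|\xi\|_\mu^2=\langle A_\mu\xi,\xi\rangle$ and $|w|_\mu^2=\langle A_\mu^{-1}w,w\rangle$.

A curve in $\mathcal P$ is *admissible* if $\mathcal K\mu\in H^1(0,1;\mathcal H)$. Its *potential* $\xi$ is defined by $\frac d{dt}\mathcal K\mu_t=A_{\mu_t}\xi_t$, the weak form of $\dot\mu=\mathbb K(\mu)\xi$. The *IFT distance* is given by
$$\mathsf d^2(\mu_0,\mu_1)=\inf\mathcal A(\mu),\qquad\mathcal A(\mu)=\int_0^1\|\xi_t\|_{\mu_t}^2\,dt,$$
where the infimum is over admissible curves with these endpoints.

**Lemma 2.1.** *$\mathsf d$ is a metric with $(\beta+\alpha L)^{-1}\mathrm{MMD}^2\le\mathsf d^2\le\beta^{-1}\mathrm{MMD}^2$, and*
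$$\mathsf d(\rho,\rho')=(1+o(1))\,|\mathcal K(\rho-\rho')|_\mu\quad\text{as }\rho,\rho'\to\mu.\tag{2}$$
*Minimizers of $\mathcal A$ exist and are exactly the constant-speed geodesics. They satisfy $\|\xi_t\|_{\mu_t}=\mathsf d(\mu_0,\mu_1)$ for a.e. $t$.*

All proofs are in the appendix.

## 3 IFT geodesics over probability measures

### 3.1 The geodesic equation and condensation

Formally, the potential of a geodesic solves $\dot\xi+\frac\alpha2|\nabla\xi|^2=0$ modulo constants. However, the source term in (1) does not vanish with $\mu$, so the constraint $\mu\ge0$ can become active.

**Theorem 3.1 (Geodesic equation).** *Any two measures in $\mathcal P$ are joined by a unique geodesic. Its potential lies in $H^1_{\rm loc}(0,1;\mathcal H)\cap L^2_{\rm loc}(0,1;\mathcal V)$. For a.e. $t$, the pressure*
$$p_t=\max_{\mathbb T^d}h_t-h_t,\qquad\text{where }h_t=\dot\xi_t+\tfrac\alpha2|\nabla\xi_t|^2,$$
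*vanishes on $\operatorname{supp}\mu_t$.*

For very smooth kernels, the pressure cannot vanish identically on any time interval.

**Theorem 3.2 (Condensation).**

*(a) Suppose $\kappa_n^{1/|n|}\to0$ as $|n|\to\infty$, and let $(\mu_t)$ be a nonconstant geodesic. Every open subinterval of $(0,1)$ contains a positive-measure set of times at which $\operatorname{supp}\mu_t$ lies in the zero set of a nonzero real-analytic function. At these times the support has Hausdorff dimension at most $d-1$, and it is finite if $d=1$. The times at which $\mu_t\perp dx$ form a dense $G_\delta$ set.*

*(b) Suppose instead that $\kappa_n\ge e^{-C|n|}$ for some $C>0$. Let $\mu$ have a smooth positive density and let $\xi\in\mathcal T$. For all small $\varepsilon$, there is a geodesic of smooth positive densities that starts at $\mu$ with potential $\varepsilon\xi$.*

Intuitively, rearranging mass at fine scales is almost free in the MMD, so it pays to gather the mass where transport is most useful. The proof of (a) rests on the fact that Burgers' equation has no nontrivial periodic gradient solution that stays entire in space.

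Part (a) also holds for the Euclidean Gaussian kernel on a compact convex set with nonempty interior, the setting of Gladin et al. (Remark A.1).

### 3.2 Geodesic convexity analysis

**KL energy functional.** Singular measures have infinite divergence from an absolutely continuous target, so Theorem 3.2(a) gives the following at once.

**Corollary 3.3.** *Suppose $\kappa_n^{1/|n|}\to0$ and $\pi\ll dx$. Along every nonconstant geodesic, $\mathrm D_{\rm KL}(\mu_t|\pi)=+\infty$ on a dense set of times. Thus the $\lambda$-convexity inequality fails for every $\lambda$ and every pair of distinct endpoints of finite energy.*

**MMD energy functional.** For $f\in C^2$ and $\xi\in\mathcal T$, define the commutator form
$$Q(f,\xi)=\int(\nabla f\cdot\nabla\xi)\,\mathcal K^{-1}\xi\,dx .$$
With $f=\mathcal K(\mu-\pi)$, the formal Hessian of $F_\pi$ is $\mathcal B_\pi(\mu,\xi)=\mathcal R_\pi(\mu,\xi)+\alpha\beta\,Q(f,\xi)$, where
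$$\mathcal R_\pi(\mu,\xi)=\|A_\mu\xi\|^2+\alpha^2\!\int\nabla\xi\cdot\nabla^2f\,\nabla\xi\,d\mu-\frac{\alpha\beta}2\int|\nabla\xi|^2d(\mu-\pi).$$
Set
$$\lambda_*(\pi)=\inf\Big\{\frac{\mathcal B_\pi(\mu,\xi)}{\|\xi\|_\mu^2}:\ \mu\in\mathcal P,\ \xi\in\mathcal T\text{ nonconstant}\Big\}\in[-\infty,\infty).$$
This Hessian comes from the pressureless geodesic equation, which no nonconstant geodesic satisfies in the setting of Theorem 3.2(a). It nevertheless gives the exact answer.

**Theorem 3.4 (Exact convexity modulus).** *$F_\pi$ is geodesically $\lambda$-convex if and only if $\lambda\le\lambda_*(\pi)$.*

Only the term $Q$, which couples transport with reaction, can be unbounded. Let $\Gamma=\sup_{\xi\in\mathcal T,\,\|\xi\|=1}|Q(k,\xi)|$.

**Theorem 3.5 (Which kernels give convexity).**

*(a) $F_\pi$ is semiconvex for every $\pi\in\mathcal P$ if and only if $\Gamma<\infty$. In that case,*
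$$\lambda_*(\pi)\ge\beta-2\alpha\max\{L,\Gamma\}\quad\text{for all }\pi .$$

*(b) If $k\in C^\infty$, then $\lambda_*(\pi)=-\infty$ for all $\pi\in\mathcal P$ and all $\alpha,\beta>0$.*

Convexity gives an evolution variational inequality for the flow of Gladin et al.,
$$\partial_\tau\mu=\alpha\operatorname{div}\big(\mu\nabla\mathcal K(\mu-\pi)\big)-\beta(\mu-\pi).\tag{3}$$

**Corollary 3.6.** *Let $\lambda\le\lambda_*(\pi)$ be real. Every weakly continuous solution of (3) in $\mathcal P$ satisfies*
$$\frac{d^+}{d\tau}\frac12\mathsf d^2(\mu_\tau,\rho)+\frac\lambda2\mathsf d^2(\mu_\tau,\rho)\le F_\pi(\rho)-F_\pi(\mu_\tau)\quad\text{for all }\rho\in\mathcal P,\tag{EVI}$$
*where $d^+/d\tau$ is the upper right derivative. Any two solutions satisfy $\mathsf d(\mu_\tau,\tilde\mu_\tau)\le e^{-\lambda\tau}\mathsf d(\mu_0,\tilde\mu_0)$.*

## 4 Examples

**Matérn kernels.** The periodized Matérn kernel of order $\nu$ has $\kappa_n=c(1+\sigma^2|n|^2)^{-s}$ with $s=\nu+d/2$. It is $C^2$ exactly when $\nu>1$.

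**Theorem 4.1.** *For $\nu>1$ there is a constant $C$, depending only on the kernel, such that*
$$\beta-C\alpha\le\lambda_*(\pi)\le\beta-\nu L\alpha\qquad\text{for all }\pi\in\mathcal P,\ \alpha,\beta>0 .$$

So $F_\pi$ is strongly convex for every target when $\beta>C\alpha$, including multimodal and empirical targets. It is convex for no target when $\beta<\nu L\alpha$. At fixed $L$, the reaction rate needed grows at least linearly in the smoothness.

**Gaussian kernel.** Here $\kappa_n=c\,e^{-\sigma^2|n|^2/2}$, so Theorems 3.2(a) and 3.5(b) apply. On the circle, the shortest path from $dx$ to $(1+\varepsilon\cos x)\,dx$ passes through finite particle configurations in every time interval, however small $\varepsilon>0$ is.

| Spectrum | Nonconstant geodesics of smooth densities | Modulus $\lambda_*(\pi)$ |
|---|---|---|
| Matérn, $\nu>1$ | exist | $\beta-\Theta(\alpha)$ |
| $e^{-\sigma\lvert n\rvert}$ | exist | $-\infty$ |
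| Gaussian | do not exist | $-\infty$ |

## 5 Discussion

The decay rate of Gladin et al. is the same for all kernels, but the geometry behind it is not. With Matérn kernels, IFT provides the strong convexity that the MMD energy lacks in Wasserstein space. With the Gaussian kernel, exponential decay holds without any geodesic convexity.

We do not prove that Gaussian geodesics are singular at almost every interior time. Our convexity results are limited to probability measures on the torus, and they concern the continuous flow rather than its particle discretization.

## A Appendix: proofs

### Proof of Lemma 2.1

The linear segment gives the upper bound on $\mathsf d$, and Jensen's inequality gives the lower bound. By reparametrization, $\mathsf d$ is the infimum of the lengths $\int_0^1\|\xi_t\|_{\mu_t}dt$. Hence $\mathsf d$ is a metric, and by Cauchy–Schwarz every minimizer has constant speed and is a geodesic.

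The map $\mathcal K$ is a homeomorphism of $\mathcal P$ onto a compact subset of $\mathcal H$. Along a subsequence of a minimizing sequence, $\mathcal K\mu^j$ therefore converges uniformly and weakly in $H^1$. The operators $A_{\mu^j_t}^{-1/2}$ converge in norm, uniformly in $t$, so the limit is a minimizer.

As $\rho,\rho'\to\mu$, both the segment and the minimizers between them converge uniformly to $\mu$. Along them the tangent norms equal $(1+o(1))|\cdot|_\mu$, which gives (2). Finally, a constant-speed geodesic is Lipschitz in $\mathcal H$, hence admissible, and by (2) its action is $\mathsf d^2$. ∎

### Proof of Theorem 3.1

The regularity argument adapts the perturbation method of Brenier (1999); see also Santambrogio (2018).

*Step 1: quadratic growth.* For $\phi\in L^2(0,1;\mathcal H)$ and an admissible curve $\rho$ with potential $\eta$,
$$\mathcal A(\rho)=J_\phi(\rho)+\int_0^1\|\eta-\phi\|_\rho^2\,dt,\qquad J_\phi(\rho)=\int_0^1\Big(2\big\langle\tfrac d{dt}\mathcal K\rho,\phi\big\rangle-\|\phi\|_\rho^2\Big)dt.\tag{4}$$
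The functional $J_\phi$ is affine. If $\rho$ and $\rho'$ agree outside an open interval on which $\phi$ is $H^1$, integration by parts gives
$$J_\phi(\rho)-J_\phi(\rho')=-2\iint\big(\dot\phi+\tfrac\alpha2|\nabla\phi|^2\big)\,d(\rho_t-\rho'_t)\,dt.\tag{5}$$

Let $\mu$ be a geodesic with potential $\xi$, and let $\rho$ have the same endpoints. The potential $\eta^\varepsilon$ of $\rho^\varepsilon=\mu+\varepsilon(\rho-\mu)$ satisfies $A_{\rho^\varepsilon}(\eta^\varepsilon-\xi)=\varepsilon A_\rho(\eta-\xi)$. By (4),
$$\mathcal A(\rho^\varepsilon)=\mathcal A(\mu)+\varepsilon\big(J_\xi(\rho)-J_\xi(\mu)\big)+O(\varepsilon^2).$$
Minimality and (4) now give
$$J_\xi(\rho)\ge J_\xi(\mu),\qquad\mathcal A(\rho)-\mathcal A(\mu)\ge\beta\int_0^1\|\eta-\xi\|^2dt.\tag{6}$$

*Step 2: time regularity.* Fix an interval $I\Subset(0,1)$ and $\zeta\in C_c^\infty(0,1)$ with $\zeta=1$ on $I$. For small $\varepsilon$, the curve $\mu_{t+\varepsilon\zeta(t)}$ has potential $(1+\varepsilon\dot\zeta)\xi_{t+\varepsilon\zeta}$. Since $\mu$ has constant speed, its action is $\mathcal A(\mu)(1+\varepsilon^2\int\dot\zeta^2)$. By (6), $\int_I\|\xi_{t+\varepsilon}-\xi_t\|^2dt\le C\varepsilon^2$. Hence $\xi\in H^1_{\rm loc}(0,1;\mathcal H)$.

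*Step 3: pressure.* Apply (5) and (6) to $\rho_t=\mu_t+\theta(t)(\delta_x-\mu_t)$, with $\theta\in C_c^\infty(0,1)$ and $0\le\theta\le1$. This gives $h_t(x)\le\int h_t\,d\mu_t$ for a.e. $t$. By continuity in $x$ and a countable dense set, the null set can be chosen independently of $x$. So $h_t$ attains its maximum at every point of $\operatorname{supp}\mu_t$.

*Step 4: space regularity.* With $\zeta$ as in Step 2, the curve $T_{\varepsilon\zeta(t)e_j}\mu_t$ has potential
$$T_{\varepsilon\zeta e_j}\big(\xi-\varepsilon\dot\zeta A_\mu^{-1}\partial_j\mathcal K\mu\big).$$
By translation invariance, its action is a quadratic polynomial in $\varepsilon$, which is minimal at $0$. Thus (6) gives $\int_I\|T_{\varepsilon e_j}\xi-\xi\|^2dt\le C\varepsilon^2$. Fatou's lemma in Fourier variables yields $\xi\in L^2_{\rm loc}(0,1;\mathcal V)$. In particular, for a.e. $t$ we have $h_t\in C^1$ and
$$\nabla\dot\xi_t+\alpha\nabla^2\xi_t\nabla\xi_t=\nabla h_t=0\quad\text{on }\operatorname{supp}\mu_t.\tag{7}$$

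*Step 5: uniqueness.* By (6), a second geodesic $\rho$ has the same potential. So $\omega=\mu-\rho$ solves $\dot\omega+\operatorname{div}(\omega v)=0$ with $v=\alpha\nabla\xi\in L^2_{\rm loc}(0,1;C^1)$. For such a field, signed solutions are transported by the flow (Ambrosio et al., 2008, Proposition 8.1.7). Fix $t_0\in(0,1)$. Then $\omega_t=(X_t)_\#\omega_{t_0}$, where $X_t$ is the flow of $v$ with $X_{t_0}=\mathrm{id}$.

For $x\in S=\operatorname{supp}\omega_{t_0}$, the point $X_t(x)$ lies in $\operatorname{supp}\mu_t\cup\operatorname{supp}\rho_t$. The chain rule, justified by Fourier truncation, and (7) give $\frac d{dt}v_t(X_t(x))=0$. Hence
$$v_t(X_t(x))=v_{t_0}(x),\qquad X_t(x)=x+(t-t_0)v_{t_0}(x).$$
Define $X_0$ on $S$ by the last formula. If $X_0(x)=X_0(y)$, let $t\downarrow0$. Equicontinuity of $(v_t)$ gives $v_{t_0}(x)=v_{t_0}(y)$, so $x=y$. Thus $X_0$ is continuous and injective on $S$, and $(X_0)_\#\omega_{t_0}=\omega_0=0$ forces $\omega_{t_0}=0$. ∎

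### Proof of Theorem 3.2

(a) Deducing discreteness of an optimizer from an analytic optimality condition is a classical device (Smith, 1971). The work here is to show that the condition is not vacuous.

By Cauchy–Schwarz, each $\xi\in\mathcal H$ extends to an entire function on $\mathbb C^d$ with
$$|\nabla\xi(z)|^2\le\|\xi\|^2\sum_n|n|^2\kappa_ne^{2|n||\operatorname{Im}z|}<\infty.$$
Since $\dot\xi_t\in\mathcal H$, the pressure $p_t$ is real-analytic for a.e. $t$.

Suppose $p_t\equiv0$ for a.e. $t$ in an open interval $I$, and fix $t_0\in I$. Then $v=\alpha\nabla\xi$ satisfies $v_t-v_{t_0}=-\int_{t_0}^t(Dv_r)v_r\,dr$ on $\mathbb R^d$. Both sides are entire, so $v$ is a $C^1$ solution of $\partial_tv+(Dv)v=0$ on $I\times\mathbb C^d$.

Solutions of $\dot Z=v_t(Z)$ therefore have constant velocity, and so exist on all of $I$. Thus
$$v_{t_0+r}\big(z+rv_{t_0}(z)\big)=v_{t_0}(z)\qquad(z\in\mathbb C^d,\ 0\le r\le r_0),$$
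where $r_0>0$ is such that $t_0+r_0\in I$. Put $M(z)=Dv_{t_0}(z)$. Differentiating in $z$ gives $Dv_{t_0+r}\,(\mathrm{Id}+rM)=M$. If $(\mathrm{Id}+rM)u=0$, then $Mu=0$ and hence $u=0$. So the eigenvalues of $M(z)$ lie in $\Omega=\mathbb C\setminus(-\infty,-1/r_0]$ for all $z$.

The function $\Phi(w)=(1+\sqrt{1+r_0w})^{-1}$ is holomorphic, injective and bounded on $\Omega$. By the holomorphic functional calculus, each $\operatorname{tr}\big[\Phi(M(z))^j\big]$ is a bounded entire function, hence constant. By Newton's identities and the injectivity of $\Phi$, the eigenvalues of $M(z)$ are constant.

In particular, $\alpha\Delta\xi_{t_0}=\operatorname{tr}M$ is constant. On the torus this forces $\xi_{t_0}=0$ in $\mathcal H$. As $t_0\in I$ was arbitrary, this contradicts the constant nonzero speed.

So $p_t\not\equiv0$ on a positive-measure subset of every interval, and $\operatorname{supp}\mu_t\subset\{p_t=0\}$ by Theorem 3.1. The zero set of a nonzero real-analytic function has Hausdorff dimension at most $d-1$ (Mityagin, 2020), and on the circle it is finite. Finally, the singular measures form the $G_\delta$ set
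$$\bigcap_{j\geq1}\ \bigcup_{U\text{ open},\,|U|<1/j}\{\mu:\mu(U)>1-1/j\},$$
and $t\mapsto\mu_t$ is continuous.

(b) For small $|r|$ and $|\operatorname{Im}z|<C+2$, the contraction principle solves $x+\alpha r\nabla\xi(x)=z$ uniquely in $\{|x-z|\le1\}$, holomorphically in $(r,z)$. The function
$$\phi_r(z)=\xi(x)+\tfrac{\alpha r}2\nabla\xi(x)\cdot\nabla\xi(x)$$
is periodic and solves $\partial_r\phi+\frac\alpha2\nabla\phi\cdot\nabla\phi=0$. Its Fourier coefficients and their $r$-derivatives are $O(e^{-(C+1)|n|})$, so $\mathcal K^{-1}\phi$ is smooth.

The linear transport equation $\partial_r\rho=\mathbb K(\rho)\phi$ with $\rho_0=\mu$ thus has a smooth solution of mass one, which is positive for small $r$. The curve $t\mapsto\rho_{\varepsilon t}$ has potential $\psi_t=\varepsilon\phi_{\varepsilon t}$. By (5), $J_\psi$ is constant among curves with the same endpoints. By (4), the curve is a geodesic. ∎

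**Remark A.1.** Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\mathcal H$ be the Gaussian reproducing kernel Hilbert space on $\mathbb R^d$, and define $A_\mu$ and $\mathsf d$ on $\mathcal P(X)$ by the same formulas. Lemma 2.1 and Steps 1–3 use no translations and remain valid. The space $\mathcal H$ embeds continuously in the entire functions, so an identity on $X$ extends to $\mathbb C^d$. The proof of (a) again shows that $\Delta\xi_{t_0}$ is constant. Since $\mathcal H\subset H^2(\mathbb R^d)$, this forces $\xi_{t_0}=0$. So (a) holds for every nonconstant geodesic in $\mathcal P(X)$.

### Preliminaries on the Hessian

The term $\mathcal R_\pi(\mu,\xi)$ is jointly continuous on $\mathcal P\times\mathcal P\times\mathcal H$, and $|\mathcal R_\pi(\mu,\xi)|\le C\|\xi\|^2$.

Write $a_n=\hat\xi_n/\sqrt{\kappa_n}$. Expanding $Q$ in Fourier series and averaging with the complex conjugate gives
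$$Q(f,\xi)=\frac12\sum_{n\ne m}\hat f_{n-m}\,c_{nm}\,a_m\bar a_n,\qquad c_{nm}=(n-m)\cdot\Big(\sqrt{\tfrac{\kappa_n}{\kappa_m}}\,n-\sqrt{\tfrac{\kappa_m}{\kappa_n}}\,m\Big),\tag{8}$$
where $n,m\neq0$. The function $q_\xi(y)=Q(T_yk,\xi)=Q(k,T_{-y}\xi)$ has mean zero, and $Q(\mathcal K(\mu-\pi),\xi)=\int q_\xi\,d(\mu-\pi)$.

For $\chi\in\mathcal P$, we have $\mathcal B_{\chi*\pi}=\int\mathcal B_{T_y\pi}\,d\chi(y)$ and $F_{\chi*\pi}=\int F_{T_y\pi}\,d\chi(y)+\text{const}$. Translation invariance therefore gives
$$\lambda_*(\chi*\pi)\ge\lambda_*(\pi),\qquad F_\pi\ \lambda\text{-convex}\implies F_{\chi*\pi}\ \lambda\text{-convex}.\tag{9}$$
A superscript $M$ will denote convolution with the $M$-th Fejér kernel.

**Lemma A.2.** *Suppose $\lambda_*(\pi)>-\infty$ for some $\pi$. Then $\sup_m|c_{m+\ell,m}|<\infty$ for each $\ell\ne0$. Moreover, for $\phi\in\mathcal T$ the map $\xi\mapsto\nabla\phi\cdot\nabla\xi$ is bounded from $\mathcal V$ to $\mathcal H$, so $Q(\phi,\xi)=\langle\nabla\phi\cdot\nabla\xi,\xi\rangle$ extends continuously to $\xi\in\mathcal V$.*

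*Proof.* By (9) we may take $\pi=dx$. Choosing $\mu=\delta_y$ gives $q_\xi(y)\ge-C\|\xi\|^2$. Since $q_\xi$ has mean zero, its $L^1$ norm, and hence each of its Fourier coefficients, is at most $2C\|\xi\|^2$.

Let $|m|>2|\ell|$ and $n=m+\ell$, and let $a$ be the indicator of $\{\pm m,\pm n\}$. By (8), the coefficient of $e^{-i\ell\cdot y}$ in $q_\xi$ is $\kappa_\ell c_{nm}$. This proves the first claim.

The second claim follows from $|\ell\cdot m|\sqrt{\kappa_m/\kappa_n}\le C_\ell|m|$. This bound is clear if $\kappa_m\le\kappa_n$. Otherwise its left side is at most $|c_{nm}|+|\ell\cdot n|$. ∎

### Proof of Theorem 3.4

*Sufficiency.* Let $\lambda\le\lambda_*(\pi)$ be real, and let $\mu$ be a geodesic with potential $\xi$ and speed $D$. We first claim that for $\phi\in\mathcal T$,
$$\frac d{dt}\int\nabla\phi\cdot\nabla\xi\,d\mu=\alpha\int\nabla\xi\cdot\nabla^2\phi\,\nabla\xi\,d\mu+\beta Q(\phi,\xi)\tag{10}$$
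as a weak derivative in $L^1_{\rm loc}(0,1)$. Let $P_N$ be Fourier truncation and put $\psi_N=\nabla\phi\cdot\nabla P_N\xi$. Then
$$\frac d{dt}\int\psi_N\,d\mu=\int\dot\psi_N\,d\mu+\alpha\int\nabla\psi_N\cdot\nabla\xi\,d\mu+\beta\langle\psi_N,\xi\rangle .$$
By Theorem 3.1 and Lemma A.2, each term on the right converges in $L^1_{\rm loc}$. The limit is the right side of (10) plus $\int\nabla\phi\cdot\nabla h\,d\mu$, which vanishes by (7).

Let $f_t=\mathcal K(\mu_t-\pi)$. Then $\dot f=A_\mu\xi$ and $\frac d{dt}F_\pi(\mu_t)=\langle A_\mu\xi,f\rangle$. This derivative is the bounded pointwise limit of
$$G_M=\alpha\int\nabla f^M\cdot\nabla\xi\,d\mu+\beta\langle f,\xi\rangle .$$
Since $\int p\,d\mu=0$,
$$\langle f,\dot\xi\rangle=\int\dot\xi\,d(\mu-\pi)=\int p\,d\pi-\frac\alpha2\int|\nabla\xi|^2d(\mu-\pi).$$
Applying (10) to the finitely many modes of $f^M$ gives
$$\begin{aligned}\dot G_M={}&\Big[\alpha\!\int\!\nabla\dot f^M\!\cdot\nabla\xi\,d\mu+\beta\langle\dot f,\xi\rangle+\alpha^2\!\!\int\!\nabla\xi\cdot\nabla^2f^M\nabla\xi\,d\mu-\frac{\alpha\beta}2\!\int\!|\nabla\xi|^2d(\mu-\pi)\Big]\\&+\alpha\beta\,Q(f^M,\xi)+\beta\int p\,d\pi .\end{aligned}$$
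The bracket converges boundedly to $\mathcal R_\pi(\mu,\xi)$, and the pressure term is nonnegative. Since $f^M=\mathcal K(\mu^M-\pi^M)$, (9) and Lemma A.2 give
$$\alpha\beta\,Q(f^M,\xi)\ge\lambda\|\xi\|_{\mu^M}^2-\mathcal R_{\pi^M}(\mu^M,\xi).$$
The right side converges boundedly to $\lambda D^2-\mathcal R_\pi(\mu,\xi)$. Hence $\frac{d^2}{dt^2}F_\pi(\mu_t)\ge\lambda D^2$ in distributions. As $F_\pi(\mu_t)$ is continuous on $[0,1]$, this is $\lambda$-convexity.

*Necessity.* Let $F_\pi$ be $\lambda$-convex and fix $\xi\in\mathcal T$. We must show $\mathcal B_\pi(\mu,\xi)\ge\lambda\|\xi\|^2_\mu$. Both sides are continuous in $(\pi,\mu)$. By (9), we may therefore assume that $\pi$ and $\mu$ have densities in $\mathcal T$, and that the density of $\mu$ is positive. Then $f=\mathcal K(\mu-\pi)\in\mathcal T$.

We build an approximate geodesic and show that the true one stays close to it. Put
$$\xi'=-\tfrac\alpha2|\nabla\xi|^2,\qquad\mu'=\mathbb K(\mu)\xi,\qquad\mu''=\mathbb K(\mu)\xi'-\alpha\operatorname{div}(\mu'\nabla\xi).$$
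With $r=\varepsilon(t-\frac12)$, set
$$\rho_t=\mu+r\mu'+\tfrac{r^2}2\mu'',\qquad\phi_t=\varepsilon(\xi+r\xi').$$
For small $\varepsilon>0$ we have $\rho_t\in\mathcal P$ and
$$\dot\rho-\mathbb K(\rho)\phi=O(\varepsilon^3),\qquad\dot\phi+\tfrac\alpha2|\nabla\phi|^2=O(\varepsilon^3).$$
These errors, as well as $\phi$ and $f$, are trigonometric polynomials with frequencies $|n|\le R$, where $R$ is independent of $\varepsilon$.

Let $\gamma$ be the geodesic from $\rho_0$ to $\rho_1$, with potential $\eta$. Put
$$E=\|\eta-\phi\|_{L^2(0,1;\mathcal H)},\qquad D_j=\sup_t\max_{|n|\le jR}|\hat\gamma_t(n)-\hat\rho_t(n)|\le2 .$$
From $\mathcal A(\gamma)\le\mathcal A(\rho)$, (4) and (5), we obtain $E^2\le C(\varepsilon^6+\varepsilon^3D_1)$. For fixed $\psi\in\mathcal T$,
$$\frac d{dt}\int\psi\,d(\gamma-\rho)=\langle A_\gamma(\eta-\phi),\psi\rangle+\alpha\int\nabla\phi\cdot\nabla\psi\,d(\gamma-\rho)+O(\varepsilon^3).$$
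Thus $D_j\le C(E+\varepsilon^3+\varepsilon D_{j+1})$ for $j=1,2,3$, and so $D_1\le C(E+\varepsilon^3)$. Together, the two bounds give $E+D_1=O(\varepsilon^3)$. Since $\rho_{1/2}=\mu$,
$$F_\pi(\gamma_{1/2})\ge F_\pi(\mu)+\int f\,d(\gamma_{1/2}-\mu)\ge F_\pi(\mu)-C\varepsilon^3 .$$

On the other hand,
$$\tfrac12\big(F_\pi(\rho_0)+F_\pi(\rho_1)\big)=F_\pi(\mu)+\frac{\varepsilon^2}8\Big(\|A_\mu\xi\|^2+\int f\mu''dx\Big)+O(\varepsilon^4).$$
Integration by parts gives
$$\int f\mu''dx=\alpha\!\int\!\nabla f\cdot\nabla\xi'\,d\mu+\beta\!\int\!\xi'\,d(\mu-\pi)+\alpha^2\!\!\int\!\nabla(\nabla f\cdot\nabla\xi)\cdot\nabla\xi\,d\mu+\alpha\beta\,Q(f,\xi).$$
The terms containing $\nabla^2\xi$ cancel, so the coefficient of $\varepsilon^2/8$ is $\mathcal B_\pi(\mu,\xi)$. By (2), $\mathsf d^2(\rho_0,\rho_1)=\varepsilon^2\|\xi\|_\mu^2+o(\varepsilon^2)$. The convexity inequality at $t=\frac12$ now gives the claim as $\varepsilon\to0$. ∎

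### Proof of Theorem 3.5

(a) Suppose $\Gamma<\infty$, and put $W=\int|\nabla\xi|^2d\mu$. We have
$$\|A_\mu\xi\|^2\ge\beta^2\|\xi\|^2+2\alpha\beta W,\qquad\|\nabla^2f\|_{\rm op}\le2L,\qquad|Q(f,\xi)|\le2\Gamma\|\xi\|^2 .$$
Hence
$$\mathcal B_\pi(\mu,\xi)\ge(\beta-2\alpha\Gamma)\beta\|\xi\|^2+(\beta-2\alpha L)\alpha W,$$
which gives the lower bound on $\lambda_*$.

Conversely, suppose $\lambda_*(\delta_0)>-\infty$. By translation invariance, $\lambda_*(\delta_z)=\lambda_*(\delta_0)$. Taking $\mu=\delta_y$ gives $q_\xi(y)-q_\xi(z)\ge-C\|\xi\|^2$ for all $y,z$. Integrating in either variable yields $|q_\xi|\le C\|\xi\|^2$, so $\Gamma<\infty$. Theorem 3.4 completes the proof.

(b) Suppose $\lambda_*(\pi)>-\infty$, and let $r_j=(\kappa_{(j+1)e_1}/\kappa_{je_1})^{1/2}$ for $j\ge1$. Lemma A.2 with $\ell=e_1$ gives $|(j+1)r_j-j/r_j|\le C$. It follows that $r_j\ge j/(j+1+C)\ge e^{-(1+C)/j}$. Multiplying these bounds gives $\kappa_{je_1}\ge c\,j^{-2(1+C)}$ with $c>0$, so $k\notin C^\infty$. ∎

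### Proof of Corollary 3.6

Equation (3) reads $\frac d{d\tau}\mathcal K\mu=-A_\mu f$ with $f=\mathcal K(\mu-\pi)$, so $\mathcal K\mu_\tau$ is $C^1$ in $\mathcal H$. It suffices to treat $\tau=0$. Write $\mu=\mu_0$ and $D=\mathsf d(\mu,\rho)$. If $D=0$, both sides of (EVI) vanish.

Otherwise let $\gamma$ be the geodesic from $\mu$ to $\rho$, and put $\Lambda=F_\pi(\rho)-F_\pi(\mu)-\frac\lambda2D^2$. By Theorem 3.4,
$$\langle f,\mathcal K(\gamma_t-\mu)\rangle\le F_\pi(\gamma_t)-F_\pi(\mu)\le t\Lambda+o(t).$$
For fixed $\theta>0$, (2) gives
$$\mathsf d^2(\mu_{\theta t},\gamma_t)=|\mathcal K(\gamma_t-\mu)+\theta tA_\mu f|_\mu^2+o(t^2)\le t^2\big(D^2+2\theta\Lambda+\theta^2\|f\|_\mu^2\big)+o(t^2).$$
Insert this in $\mathsf d(\mu_{\theta t},\rho)-D\le\mathsf d(\mu_{\theta t},\gamma_t)-tD$ and divide by $\theta t$. Letting $t\to0$ and then $\theta\to0$ gives $\frac{d^+}{d\tau}\mathsf d(\mu_\tau,\rho)\le\Lambda/D$, which is (EVI).

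In any metric space, two locally Lipschitz solutions of (EVI) satisfy the stated contraction estimate, by doubling the time variable (Ambrosio et al., 2008, Lemma 4.3.4). ∎

### Proof of Theorem 4.1

*Lower bound.* By Theorem 3.5(a), it suffices to show $\Gamma<\infty$. This is a commutator estimate of the type proved by Kato and Ponce (1988). Hess-Childs et al. (2026) study how such estimates depend on the regularity of the kernel. We give a direct proof.

Let $b_n=|n|^{1-s}$, which is square-summable because $\nu>1$. Put $\ell=n-m$, and assume $|m|\le|n|$ by symmetry.

- If $|\ell|\le|m|/2$, the mean value theorem for $z\mapsto\kappa_z z$ gives $|c_{nm}|\le C|\ell|^2$.
- Otherwise $|n|\le3|\ell|$, and (8) gives $|c_{nm}|\le C(|\ell|^2+|\ell|^{1+s}|m|^{1-s})$.

In all cases, $\kappa_\ell|c_{nm}|\le Cb_\ell(b_\ell+b_m+b_n)$. By Cauchy–Schwarz, each of the three resulting sums against $|a_m||a_n|$ is at most $\|b\|_2^2\|a\|_2^2$. So $\Gamma<\infty$.

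*Upper bound.* By (9) we may take $\pi=dx$. Choose $\mu=\delta_0$, so that $f=k$. Fix $g\in\mathcal T$ with $\int g^2dx=1$, and define $\xi_N\in\mathcal T$ by
$$a_n=(\hat g_{n-Ne_1}+\hat g_{n+Ne_1})/\sqrt2 .$$
For large $N$, $\|\xi_N\|=1$ and $\|\nabla\xi_N\|_\infty=O(N^{1-s})$. Thus $\|\xi_N\|_\mu^2\to\beta$ and $\mathcal R_\pi(\mu,\xi_N)\to\beta^2$.

In (8), pairs $n,m$ near opposite points $\pm Ne_1$ contribute $O(N^{2-2s})$. For pairs near the same point, $c_{nm}\to|\ell|^2-2s\ell_1^2$. Therefore
$$Q(k,\xi_N)\to\frac12\int\big(2s\,\partial_1^2k-\Delta k\big)g^2\,dx .$$
Now let $g$ run through normalized Dirichlet kernels, so that $g^2dx\to\delta_0$. By symmetry $\nabla^2k(0)=-L\,\mathrm{Id}$, so the last expression tends to $-(s-d/2)L=-\nu L$. Hence $\lambda_*(\pi)\le\beta-\nu L\alpha$. ∎
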